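\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{A Cube-Root Law for the Gain of\\ Perturbation-Enhanced SC Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how far $T$ Gaussian perturbations of the received word can reduce the block error probability of successive cancellation (SC) decoding. We consider exact SC decoding with ideal error detection on a fixed binary-input Gaussian channel. The polar code has length $N$, positive rate, and Bhattacharyya threshold $e^{-w}$, where $w$ is at least a fixed power of $N$. For $N\le T\le e^{cw}$, with $c>0$ a constant, no choice of perturbation powers reduces the error probability by more than a factor $\exp\{O(w^{1/3}(\ln T)^{2/3})\}$. Once an arbitrarily small extra fraction of the bits is frozen, this order is attained for $\ln T\le w/(\log_2N)^{27}$, and the optimal power is of order $(\ln T/w)^{1/3}$. For these modified codes, $N$ perturbations on the decision side increase the error exponent by a constant factor, which requires $e^{\Omega(w)}$ perturbations of the received word. The Gaussian approximation is not used.
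\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{olar} codes achieve capacity under successive cancellation (SC) decoding \cite{Ari}. At a fixed rate below capacity, their block error probability is $\exp\{-N^{1/2+o(1)}\}$ \cite{AT}. List decoding \cite{TV} and bit flipping \cite{flip} improve on SC decoding by changing the decoder itself.

Perturbation changes only the input. When a cyclic redundancy check (CRC) fails, the receiver adds noise to the received log-likelihood ratios (LLRs) and decodes again \cite{Shih,Ger}. Wang et al. \cite{Wang,Wang2} found in simulations with list decoders that the gain of this $y$-side method does not diminish as the length grows. To explain this, Liu et al. \cite{Liu} introduced a $u$-side decoder, which perturbs the decision LLRs, as a first-order model of the $y$-side decoder. Under the Gaussian approximation (GA) and a further decoupling assumption, they showed that one perturbation delays the first error with limiting probability $\frac12$. They left the optimal power as an open problem.

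Later work selects the power by approximately maximizing the probability of correcting the first error \cite{Liu2,Yang}, designs several powers jointly \cite{Tu}, and develops $u$-side decoders \cite{Yang2}. The analyses in \cite{Liu2,Yang,Tu} also use the GA and the first-order model. They do not determine how much many attempts can gain, although the gain is observed to saturate \cite[Sec.~II-C]{Yang}.

We address this question for exact SC decoding with ideal error detection on a fixed Gaussian channel. The code has positive rate and Bhattacharyya threshold $e^{-w}$, with $w\ge N^\beta$ for a fixed $\beta>0$. Let $P_T$ be the error probability after $T$ perturbations, let $G=\ln(P_{\SC}/P_T)$ be the \emph{gain}, and put $\tau=\ln\max\{T,N\}$. Our contributions are as follows.
\begin{enumerate}
\item For $\tau\le cw$, we prove that $G=O(w^{1/3}\tau^{2/3})$ for all choices of powers, even with correlated attempts (Theorem~\ref{thm1}). At a fixed rate below capacity, polynomially many attempts are therefore worth at most $N^{-1/3+o(1)}$ dB (Corollary~\ref{cor}).
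\item After an arbitrarily small extra fraction of the bits is frozen, we prove that the best gain is $\Theta(w^{1/3}\tau^{2/3})$ and the optimal power is $\Theta((\tau/w)^{1/3})$, for $\sqrt w\le T\le\exp\{w/(\log_2N)^{27}\}$. A gain of order $w^{1/3}$ is already reached with $\lceil w^{1/3}\rceil$ attempts (Theorem~\ref{thm1}).
\item For the same modified codes, the two decoders of \cite{Liu} are exponentially far apart. The $u$-side decoder reaches error probability $P_{\SC}^{1+c}$ with $N$ attempts, whereas the $y$-side decoder needs $e^{\Omega(w)}$ (Theorem~\ref{thm2}).
\end{enumerate}

The proofs use the tilted measure of Shannon, Gallager and Berlekamp \cite{SGB}. Our treatment of pairs of bit-channels follows the correlation recursion of Bastani Parizi and Telatar for erasure channels \cite{PT}; see also \cite{ST}.

Section II describes the codes and decoders. Section III derives the two bounds and the main theorems. Section IV discusses their meaning and scope, and Section V concludes.

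\textit{Notation Conventions:} The constants $c,C>0$ may change from line to line. They depend only on the fixed parameters $\sigma,R,\beta,\delta$ introduced below, and $N$ is sufficiently large in terms of these parameters. We write $I(W)$ for capacity, $\KL$ for relative entropy, $\Delta$ for the Laplacian, $\I$ for an indicator and $\mathrm Q$ for the standard normal tail. The letter $g$ denotes a standard Gaussian vector, except in the name ``$g$-operation''. We use the Hoeffding and Bernstein inequalities \cite{BLM} and the Berry--Esseen theorem \cite{Fel} in their usual forms.

\section{Preliminaries}
\subsection{Polar Codes and Their Information Sets}
Let $N=2^n$. Let $W$ be the channel with inputs $\pm1$ and additive Gaussian noise of fixed variance $\sigma^2$, and put $\mu=2/\sigma^2$. A word $v\in\{-,+\}^j$ of length $|v|=j$ labels the bit-channel $W^v$ obtained by applying its polarization steps from left to right. The indices $i$ of the code are the words of length $n$.

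Let $k_v$ be the number of plus steps ($g$-operations) in $v$. With $Z$ the Bhattacharyya parameter, define
\[
\kappa_v=2^{k_v},\qquad Z_v=Z(W^v),\qquad w_v=-\ln Z_v .
\]
Then $w_\emptyset=\mu/4$, and \cite{Ari,HAU}
\begin{equation}\label{rec}
w_{v+}=2w_v,\qquad w_v-\ln2\le w_{v-}\le w_v-\tfrac12\ln(2-Z_v^2).
\end{equation}
Hence $w_v/\kappa_v$ is nonincreasing along a word and is at most $\mu/4$. We call $v$ \emph{$\delta$-regular} if $w_v\ge\delta\kappa_v$. Every prefix of such a word is $\delta$-regular. Our information sets are
\[
\A=\A_\delta(w)=\{i:\ w_i\ge w,\ w_i\ge\delta\kappa_i\},\qquad\delta\ge0.
\]
The case $\delta=0$ is Ar{\i}kan's construction. The following consequence of the argument in \cite{AT} controls the cost of taking $\delta>0$.

\begin{lemma}\label{reg}
Let $W'$ be $W$ or one of its bit-channels. For every $\eta>0$ there is $\delta>0$ such that, for every $j$, at least a fraction $I(W')-\eta$ of the words $v$ of length $j$ satisfy $-\ln Z(W'^v)\ge\delta\kappa_v$.
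\end{lemma}
\begin{proof}
Follow a uniformly random infinite word, and let $w_j,\kappa_j$ be the parameters after $j$ steps from $W'$. With probability $I(W')$ we have $w_j\to\infty$ \cite{Ari}. A minus step multiplies $w_j$ by a positive factor in $[1-(\ln2)/w_j,1]$. On this event, the strong law of large numbers therefore gives $w_j=2^{j/2+o(j)}$. Thus $\sum_j1/w_j<\infty$, and $w_j/\kappa_j$ decreases to a positive limit. Choose $\delta$ so that this limit lies in $(0,\delta)$ with probability at most $\eta$.
\end{proof}

Throughout the paper, we fix $R,\beta>0$ and consider codes with
\begin{equation}\label{code}
w\ge N^\beta,\qquad |\A_\delta(w)|\ge RN.
\end{equation}
Almost all indices have $\kappa_i=N^{1/2+o(1)}$, so \eqref{code} forces $w\le N^{0.51}$. By Lemma~\ref{reg}, every $R<I(W)$ is possible with $w=N^{1/2+o(1)}$ when $\delta$ is small. Its proof also shows that a small $\delta>0$ removes an arbitrarily small fraction of the indices from $\A_0(w)$.

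\subsection{SC Decoding}
We use the exact $f$-operation
\[
f(a,b)=\ln\frac{1+e^{a+b}}{e^a+e^b}=\ln\cosh\frac{a+b}2-\ln\cosh\frac{a-b}2.
\]
Let $x$ be the vector of received LLRs multiplied by the transmitted signs. Its law $P$ has independent Gaussian coordinates with mean $\mu$ and variance $2\mu$. Define $F_\emptyset(x)=x$ and
\[
F_{v-}(x,x')=f(F_v(x),F_v(x')),\qquad F_{v+}(x,x')=F_v(x)+F_v(x').
\]
When all earlier decisions are correct, $F_i(x)$ is the decision LLR of bit $i$, signed so that positive values are correct. Ties have probability zero. Thus SC decoding succeeds exactly when $F_i(x)>0$ for all $i\in\A$. Since $Z_v=\E e^{-F_v/2}$, we have $P_{\SC}\le Ne^{-w}$.

\subsection{Perturbation-Enhanced SC Decoding}
The \emph{$y$-side decoder} runs SC decoding on
\[
x^t=x+\sqrt{\eps_t}\,g_t,\qquad t=0,1,\dots,T.
\]
Here $\eps_0=0$, and the powers $\eps_1,\dots,\eps_T>0$ are deterministic; they are denoted by $\sigma_p^2$ in \cite{Liu}. The family of standard Gaussian vectors $(g_t)$ is independent of the message and the channel noise. Its members may depend on each other unless stated otherwise.

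The \emph{$u$-side decoder} of \cite{Liu} also starts with an unperturbed attempt. Each further attempt adds independent centered Gaussian noise of variance $\kappa_i\eps$ to the decision LLR of each bit $i$, and continues from the perturbed decision.

Let $P_T$ and $P_T^u$ be the respective probabilities that no attempt returns the transmitted word. These are the error probabilities under ideal detection, and they are lower bounds for every rule that selects among the attempts. A random linear check with $r$ parity bits adds at most $(T+1)2^{-r}P_{\SC}$ to them on average. Hence $O(w)=o(N)$ check bits suffice for the gains proved below.

\section{The Gain of Perturbation-Enhanced SC Decoders}
Part A describes a decision LLR near an error. Parts B and C bound $P_T$ from below and above, and part D combines the bounds. Both involve the function
\begin{equation}\label{Gam}
\Gamma(\eps,\tau)=\min\{\sqrt{\eps w\tau},\ \tau/\eps\}\le w^{1/3}\tau^{2/3},
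\end{equation}
where equality holds at $\eps=(\tau/w)^{1/3}$.

\subsection{Decision LLRs near an error}
Define the tilted law and the \emph{drift} of a perturbation by
\[
d\nu_v=Z_v^{-1}e^{-F_v/2}\,dP,\qquad d_v(x)=\E_gF_v(x+\sqrt\eps g)-F_v(x).
\]
We first record a symmetry of $\nu_v$. Send uniform bits through the polar transform of length $2^{|v|}$. Let $U$ be the bit at $v$, and let $O$ consist of the channel output and the earlier bits. Call a function of $x$ \emph{even} if it is determined by $O$, and \emph{odd} if its product with $(-1)^U$ is determined by $O$. The functions $F_v$ and $d_v$ are odd, because the decoder computes its LLR from $O$ and the perturbation. If $v'$ has the same length as $v$ and precedes it, then $F_{v'}$ is even.

Put $z_v=\sech(F_v/2)$. Since $(-1)^UF_v$ is the posterior LLR of $U$, Bayes' rule gives, for $b=0,1$,
\begin{equation}\label{sym}
\E[e^{-F_v/2}\I_{U=b}\mid O]=\frac{z_v}2,\qquad
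\E[e^{-F_v/4}\mid O]=\sqrt{\frac{z_v+z_v^2}2}.
\end{equation}
Therefore $\E_{\nu_v}h=0$ for odd $h$, and $\E_{\nu_v}h=\E[z_vh]/Z_v$ for even $h$. In particular, $Z_v=\E z_v$ and $\KL(\nu_v\|P)=w_v$. If $z,z'$ are the two independent copies of $z_v$ that enter a minus step, then
\begin{equation}\label{zm}
\max\{z,z'\}\le z_{v-}=\sqrt{z^2+z'^2-z^2z'^2}\le z+z'.
\end{equation}

The next lemma takes the place of the GA.

\begin{lemma}\label{tilt}
For every word $v$ and real $t$, we have $\E_{\nu_v}e^{tF_v}\le e^{\mu t^2\kappa_v}$. Suppose also that $v$ is $\delta$-regular with $\delta>0$. Put $\theta=\delta/\mu$ and $a_v=\E e^{-F_v/4}/\sqrt{Z_v}$. Then
\[
a_v^2\le e^{-\theta\delta\kappa_v},\quad \E\min\{z,z'\}\le2a_v^2Z_v,\quad Z_{v-}\ge2Z_v(1-a_v^2),\quad |v|\le C\kappa_v.
\]
\end{lemma}
\begin{proof}
The first bound is an equality for the empty word, and a plus step squares both sides. We show that a minus step cannot increase the left side. By symmetry, it equals $\E_{\nu_v}h(z_v)$, where $h(z_v)=\cosh(tF_v)$ is nonincreasing in $z_v$. Let
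\[
\chi(z)=\E_{z'}\frac{z\,z_{v-}}{z^2+z'^2}.
\]
With $p=z^2$ and $q=z'^2$, the square of the integrand is $p(p+q-pq)/(p+q)^2$. Its derivative in $p$ is $q(p+q-2pq)/(p+q)^3\ge0$, so $\chi$ is nondecreasing. Exchanging $z,z'$ and using \eqref{zm}, we obtain
\[
\frac{\E[z_{v-}h(z_{v-})]}{\E z_{v-}}
\le\frac{\E[z\chi(z)h(z)]}{\E[z\chi(z)]}\le\frac{\E[zh(z)]}{\E z}.
\]
The last step is Chebyshev's inequality for oppositely monotone functions.

For regular $v$, we have $\theta\le\frac14$ and
\[
\E e^{-(1/2-\theta)F_v}\le Z_ve^{\mu\theta^2\kappa_v}\le Z_v^{1-\theta}.
\]
Jensen's inequality gives $(\E e^{-F_v/4})^2\le Z_v^{(1-\theta)/(1-2\theta)}\le Z_v^{1+\theta}$, which bounds $a_v$. By \eqref{sym}, $\E\min\{z,z'\}\le(\E\sqrt z)^2\le2a_v^2Z_v$. The bound on $Z_{v-}$ follows from \eqref{zm}.

Finally, by \eqref{rec}, each minus step of $v$ lowers the exponent by at least $\frac12\ln(2-e^{-2\delta})$. Hence at most $C\kappa$ prefixes $v'$ have $\kappa_{v'}=\kappa$. Summing over powers of two gives $|v|\le C\kappa_v$.
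\end{proof}

We also need to control the response of $F_v$ to added noise.

\begin{lemma}\label{smooth}
For every $v$ and $x$, we have $\|\nabla F_v\|_1\le\kappa_v$, $\|\nabla F_v\|_2^2\le\kappa_v$, $|\Delta F_v|\le|v|\kappa_v$ and $|d_v|\le\eps|v|\kappa_v/2$. Moreover, for real $t$,
\begin{equation}\label{conc}
\E_ge^{t(F_v(x+\sqrt\eps g)-F_v(x))}\le e^{td_v(x)+\eps\kappa_vt^2/2},
\end{equation}
and
\begin{equation}\label{grad}
\E_{\nu_v}\|\nabla F_v\|_2^2\ge4w_v/\mu.
\end{equation}
\end{lemma}
\begin{proof}
The partial derivatives of $f$ are
\[
f_a=\frac{\sinh b}{\cosh a+\cosh b},\qquad f_b=\frac{\sinh a}{\cosh a+\cosh b}.
\]
Thus $|f_a|+|f_b|\le1$, and also $|f_{aa}|,|f_{bb}|\le\frac14$. The first three bounds follow by induction. The fourth follows from
\begin{equation}\label{heat}
d_v(x)=\frac12\int_0^\eps\E_g\Delta F_v(x+\sqrt sg)\,ds.
\end{equation}
Inequality \eqref{conc} is Gaussian concentration for a Lipschitz function \cite[Thm.~5.5]{BLM}. For smooth Lipschitz $H$ and the probability law $\nu^H\propto e^{-H/2}P$, Gross's logarithmic Sobolev inequality \cite[Thm.~5.4]{BLM} states that
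\begin{equation}\label{lsi}
\KL(\nu^H\|P)\le\frac\mu4\E_{\nu^H}\|\nabla H\|_2^2.
\end{equation}
Taking $H=F_v$ proves \eqref{grad}.
\end{proof}

Let $v$ be a prefix of an index $i$, and split $x$ into consecutive blocks $x_b$ of length $2^{|v|}$. Then $F_i(x)=\Phi(\xi)$, where $\xi_b=F_v(x_b)$ and $\Phi$ is a tree of sum gates and $f$-gates. Starting from its output, follow both inputs of each sum gate and one input of each $f$-gate encountered. We call the set $S$ of blocks reached a \emph{selection}, and write $\xi(S)=\sum_{b\in S}\xi_b$.

Every selection has $\kappa_i/\kappa_v$ blocks. The number $\mathcal N$ of selections doubles at a minus step and is squared at a plus step. The following lemma compares $\Phi$ with the sum over one selection.

\begin{lemma}\label{sel}
Let $0<\theta\le1$.
\begin{enumerate}
\item[(a)] For every $\xi$, we have $e^{-\theta\Phi(\xi)}\le\sum_Se^{-\theta\xi(S)}$.
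\item[(b)] We have $Z_i\le\mathcal NZ_v^{\kappa_i/\kappa_v}$. If $i$ is $\delta$-regular and $\delta^2\kappa_v/\mu\ge2\ln N$, then $\mathcal NZ_v^{\kappa_i/\kappa_v}\le2Z_i$.
\item[(c)] Fix $S$. Suppose that the $\xi_b$ are independent, with $\E e^{\pm\theta\xi_b}\le p$ for $b\in S$ and $\E e^{-\theta\xi_b}\le q$ for $b\notin S$. If $pq\le N^{-5}$, then
\[
\E e^{\pm\theta(\Phi(\xi)-\xi(S))}\le2,\qquad
\PP(\xi(S')\le\xi(S)\text{ for some }S'\ne S)\le2N^{-3}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The definition of $f$ gives $e^{\pm\theta f(a,b)}\le e^{\pm\theta a}+e^{-\theta b}$. Induction proves (a), and also
\begin{equation}\label{up}
e^{\theta\Phi(\xi)}\le\sum_{S'}e^{\theta\xi(S'\cap S)-\theta\xi(S'\setminus S)}.
\end{equation}

The first part of (b) follows from \eqref{rec}. Under the extra hypothesis, Lemma~\ref{tilt} shows that each minus step after $v$ multiplies $Z$ by at least $2(1-N^{-2})$. A selection passes through fewer than $N$ gates, so the total loss is a factor of at least $(1-N^{-2})^N\ge\frac12$.

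For (c), put $\Sigma=\sum_{S'}N^{-5|S\setminus S'|}$. By (a) and \eqref{up}, both expectations are at most $\Sigma$. By Markov's inequality, the probability is at most $\Sigma-1$. We compute $\Sigma$ upward through the tree. A sum gate squares it. A subtree whose selections have $M'$ blocks has at most $N^{M'}$ selections, so an $f$-gate adds at most $N^{M'}N^{-5M'}\le N^{-4}$. Hence $\Sigma\le(1+N^{-4})^N\le1+2N^{-3}$.
\end{proof}

\subsection{A lower bound on the error probability}
The gain is much smaller than $w$. We therefore need an index whose exponent is very close to $w$ and which has an $f$-operation at bounded depth.

\begin{lemma}\label{tune}
There is a finite set $\Pi$, depending only on $\sigma$, of $(\mu/20)$-regular words $\pi=+^r-^t$ with $t\ge1$ and $w_\pi\ge2400$, for which the following holds. Let $n/32<2^s\le n/16$ and $N^\beta\le w\le N^{0.51}$. Then some $(\mu/20)$-regular index $i$ begins with $\pi+^s$ for a word $\pi\in\Pi$ and satisfies
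\[
w\le w_i\le w+Cw^{1/4}.
\]
\end{lemma}
\begin{proof}
Fix $r$ with $2^r\mu/16\ge2400$. Let $\Pi$ consist of the words $+^r-^t$, $t\ge1$, whose exponent is at least $2^r\mu/16$. This set is finite by \eqref{rec}.

Put $w'=w+n$ and choose $k$ with $2w'\le2^k\mu/4<4w'$. Take the largest $t$ for which $\pi=+^r-^t$ has $w_\pi\ge2^{r-k}w'$. By \eqref{rec}, $\pi\in\Pi$ and
\[
0\le B:=\left\lfloor\frac{2^{k-r}w_\pi-w'}{\ln2}\right\rfloor<2^{k-r}.
\]
With $h_0=k-r-s$, write $B=\sum_{h=0}^{h_0}B_h2^h$, where $0\le B_{h_0}<2^s$ and the other digits are $0$ or $1$.

Continue $v=\pi+^s$ by $h_0$ plus steps. For each $h\ge k/4$, insert $B_h$ minus steps at the point where $h$ plus steps remain. The length is at most $7k/4+n/16+C<n$. Complete the word to an index $i$ by appending $n'\le n$ minus steps. Then
\[
-\ln\big(\mathcal NZ_v^{\kappa_i/\kappa_v}\big)
=2^{k-r}w_\pi-\Big(n'+\sum_{h\ge k/4}B_h2^h\Big)\ln2\in[w,\,w+Cw^{1/4}].
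\]
Lemma~\ref{sel}(b) gives $w_i\ge w$. Since $\kappa_i<16w'/\mu\le20w/\mu$, the index is $(\mu/20)$-regular. Finally, $\mu\kappa_v/400\ge3n$, so the second part of Lemma~\ref{sel}(b) gives the upper bound on $w_i$.
\end{proof}

The next lemma disposes of powers that are bounded away from zero.

\begin{lemma}\label{large}
For each $\bar\eps>0$ there are $\delta',c'>0$, depending only on $\sigma,R,\bar\eps$, with the following property. If $0\le\delta\le\delta'$, \eqref{code} holds and $N$ is large, then an attempt of power $\eps\ge\bar\eps$ succeeds with probability at most $e^{-c'N}$.
\end{lemma}
\begin{proof}
Let $\tilde W$ be $W$ followed by a perturbation of power $\bar\eps$. Since $I(\tilde W)<I(W)$, polarization provides a fixed word $v$ with
\[
I(W^v)\ge1-R/8,\qquad 2-Z(\tilde W^v)^2\le2^{R/4}.
\]
Consider the $N'=N/2^{|v|}$ indices that begin with $v$. By Lemma~\ref{reg}, a fraction at least $1-R/4$ of them are $\delta'$-regular, for some $\delta'>0$. By \eqref{code}, a fraction at least $R$ of all indices have $\kappa_i\ge4w/\mu$. The atoms of the binomial distribution are $O(n^{-1/2})$, so a fraction at least $R-o(1)$ of our $N'$ indices have $\kappa_i\ge w/\delta'$. Thus at least $RN'/2$ of them belong to $\A$.

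A successful attempt must decode this subcode, which has $L\ge2^{RN'/2}$ words, from $N'$ independent uses of $\tilde W^v$ or of a degraded version of it. Let $P_*$ be the output law of $\tilde W^v$ under uniform input. The density of either conditional output law with respect to $P_*$ has second moment $2-\E\tilde z^2\le2^{R/4}$, where $\tilde z$ is the variable $z_v$ of $\tilde W$. For any disjoint decoding regions $D_1,\dots,D_L$, the Cauchy--Schwarz inequality bounds the success probability by
\[
\frac1L\sum_{l=1}^L\sqrt{2^{RN'/4}P_*^{\otimes N'}(D_l)}\le\sqrt{2^{RN'/4}/L}\le2^{-RN'/8}.
\]
Averaging gives the same bound for randomized decoders, and hence for degraded channels.
\end{proof}

We can now construct a single channel event that defeats all attempts.

\begin{proposition}\label{lower}
There is $\delta_0=\delta_0(\sigma,R)>0$ such that the following holds for $0\le\delta\le\delta_0$ under \eqref{code}. If $\tau=\ln\max\{T,N\}\le cw$, then
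\[
P_T\ge\exp\{-w-C(\Gamma+\tau+w^{1/4})\},\qquad \Gamma=\max_{1\le t\le T}\Gamma(\eps_t,\tau),
\]
where $\Gamma=0$ if $T=0$. In particular,
\begin{equation}\label{psc}
e^{-w-Cw^{1/4}}\le P_{\SC}\le Ne^{-w}.
\end{equation}
\end{proposition}
\begin{proof}
Take $i$, $\pi$ and $v=\pi+^s$ from Lemma~\ref{tune}. Write $\ell=F_\pi$, $\nu=\nu_\pi$ and $d=d_\pi$. Since $\Pi$ is finite, all constants below can be chosen uniformly in $\pi$.

\emph{Step 1: Controlling the drift separately from the LLR.}
The function $\ell$ is unbounded. The function $\Delta\ell$ is bounded, and it is odd by \eqref{heat}. It is not identically zero. Otherwise $\ell$ would be harmonic with bounded gradient, and hence affine; but $\ell$ is nonzero and vanishes on two distinct hyperplanes. Thus $1,\ell,\Delta\ell$ are linearly independent. There are consequently bounded functions $\varphi_1,\varphi_2$ with
\[
\E_\nu[\varphi_1\,(1,\ell,\Delta\ell)]=(0,1,0),\qquad
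\E_\nu[\varphi_2\,(1,\ell,\Delta\ell)]=(0,0,1).
\]
By \eqref{heat}, $d/\eps\to\Delta\ell/2$ boundedly as $\eps\to0$. Choose $\bar\eps\le1$ so that, for $\eps\le\bar\eps$, we have $\E_\nu[\varphi_2d]\ge\eps/3$ and the right side of \eqref{conc} for $\pi$ is at most $2$ when $|t|\le1$. Set $\delta_0=\min\{\mu/20,\delta'\}$, with $\delta'$ from Lemma~\ref{large}. Then $i\in\A$.

Each block of length $2^{|v|}$ consists of $2^s$ \emph{cells} of length $2^{|\pi|}$. A selection contains $M=\kappa_i/\kappa_\pi$ cells, and $cw\le M\le Cw$. For a large constant $K$, put
\[
m=K(\Gamma+\tau),\qquad\lambda=\sqrt{m/M},\qquad
\nu'=(1-4\lambda^2\varphi_1-\lambda\varphi_2)\nu.
\]
By \eqref{Gam}, we can make $\lambda$ smaller than any fixed constant by choosing the constant in $\tau\le cw$ after $K$. Then $\nu'$ is a probability law with $d\nu'/d\nu\in[\frac12,\frac32]$, and
\begin{equation}\label{means}
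\E_{\nu'}\ell=-4m/M,\qquad \E_{\nu'}d\le-\lambda\eps/4\quad\text{for all }\eps\le\bar\eps.
\end{equation}

\emph{Step 2: Failure of all attempts of small power.}
Fix a selection $S$. Under the law $\nu'_S$, let the cells be independent, with law $\nu'$ in $S$ and law $P$ elsewhere. Define $\nu_S$ in the same way from $\nu$. The perturbations keep their original law. Let $\ell^t(S)$ be the sum of $\ell$ over the cells of $x^t$ in $S$. Let $E_S$ be the event that
\begin{enumerate}
\item[(i)] $|\ell^0(S)+4m|\le m$;
\item[(ii)] $\ell^0(S)<\ell^0(S')$ for every selection $S'\ne S$;
\item[(iii)] $F_i(x^t)\le\ell^t(S)+m$ for every $t$ with $\eps_t\le\bar\eps$;
\item[(iv)] $\ell^t(S)\le\ell^0(S)+m$ for every $t$ with $\eps_t\le\bar\eps$.
\end{enumerate}
On $E_S$, all these attempts have $F_i(x^t)\le-m$ and fail.

We estimate $\nu'_S(E_S)$. Under $\nu'$, the variance of $\ell$ lies between two positive constants and its third absolute moment is bounded. By \eqref{means} and the Berry--Esseen theorem, (i) has probability at least
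\[
c\min\{1,m/\sqrt M\}-C/\sqrt M\ge N^{-1/2}.
\]

Next take $\theta=1/20$. By Lemma~\ref{tilt}, a perturbed cell in $S$ has $\E e^{\pm\theta\ell}\le3e^{\theta w_\pi}$. By Jensen's inequality, a perturbed cell outside $S$ has $\E e^{-\theta\ell}\le2e^{-2\theta w_\pi}$. Lemma~\ref{sel}(c) therefore applies to the blocks, since
\[
pq\le(6e^{-120})^{n/32}\le N^{-5}.
\]
Thus (ii) fails with probability at most $2N^{-3}$, and (iii) fails for a given $t$ with probability at most $2e^{-m/20}$.

For (iv), let $0<\eps=\eps_t\le\bar\eps$. The increments of the $M$ cells are independent. They are sub-Gaussian with variance parameter $C\eps$, by \eqref{conc}, the bound $|d|\le C\eps$ and Hoeffding's lemma. By \eqref{means}, the probability that their sum exceeds $m$ is at most
\begin{equation}\label{key}
\exp\left\{-\frac{(m+M\lambda\eps/4)^2}{C\eps M}\right\}
\le\exp\left\{-c\left(\frac{m^2}{\eps w}+\eps m\right)\right\}\le e^{-cK\tau}.
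\end{equation}
The last step holds because $m\ge K\sqrt{\eps w\tau}$ or $m\ge K\tau/\eps$. For large $K$, a union bound over $t$ now gives $\nu'_S(E_S)\ge1/(2\sqrt N)$.

\emph{Step 3: Returning to the channel law.}
The second moment of $d\nu'_S/d\nu_S$ under $\nu_S$ is at most $(1+C\lambda^2)^M\le e^{Cm}$. Hence $\nu_S(E_S)\ge e^{-Cm}/(4N)$ by Cauchy--Schwarz. Also $dP/d\nu_S=Z_\pi^Me^{\ell^0(S)/2}$. The events $E_S$ are disjoint by (ii), so Lemma~\ref{sel}(b) gives
\[
\PP\Big(\bigcup_SE_S\Big)\ge\mathcal NZ_\pi^M\,e^{-5m/2}\,\frac{e^{-Cm}}{4N}\ge Z_ie^{-C'm}.
\]
By Lemma~\ref{large}, the attempts with $\eps_t>\bar\eps$ remove probability at most $Te^{-c'N}$ from this event. This is negligible, since $w_i,m,\tau\le Cw=o(N)$. Substituting $w_i\le w+Cw^{1/4}$ completes the proof.
\end{proof}

\subsection{An upper bound on the error probability}
In this part, $\delta>0$ and $\theta=\delta/\mu$. Let $V_v(x)=\operatorname{Var}_gF_v(x+\sqrt\eps g)$. We first compare the drift with this variance.

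\begin{lemma}\label{mom}
If $v$ is $\delta$-regular, $\kappa_v\ge C$ and $\eps\kappa_v^4\le1$, then
\[
\E_{\nu_v}d_v^2\le C\eps^2\kappa_v,\qquad \E_{\nu_v}V_v\ge c\eps\kappa_v.
\]
\end{lemma}
\begin{proof}
For each prefix $v'$ of $v$, put $D_{v'}=\E_{\nu_{v'}}d_{v'}^2$ and $\kappa=\kappa_{v'}$. Lemmas~\ref{tilt} and \ref{smooth} give $|d_{v'}|\le C\eps\kappa^2\le C\sqrt\eps$. We have $D_\emptyset=0$, and $D_{v'+}=2D_{v'}$ because the drift is odd.

Consider a minus step with inputs $a=F_{v'}(x)$ and $b=F_{v'}(x')$, labeled so that $|a|\le|b|$. Put $\omega=e^{|a|-|b|}$, and let $\xi,\xi'$ be the changes in $a,b$ caused by the perturbation. Then $|f_b(a,b)|\le\omega$. On the segment from $(a,b)$ to $(a+\xi,b+\xi')$, the second derivatives of $f$ are bounded by $C\omega e^{|\xi|+|\xi'|}$. By \eqref{conc},
\[
\E_g\big[(|\xi|+|\xi'|)^2e^{|\xi|+|\xi'|}\big]\le C\eps\kappa.
\]
Taylor's theorem thus gives $|d_{v'-}|\le|d_{v'}(x)|+C\eps\kappa^2\omega$. Let $z=\sech(a/2)$ and $z'=\sech(b/2)$. Since $\omega z\le z'\le z$, \eqref{zm} yields
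\[
z_{v'-}d_{v'-}^2\le z\,d_{v'}(x)^2+C\eps^2\kappa^4z'.
\]
Summing over both labelings and using Lemma~\ref{tilt}, we get $Z_{v'-}D_{v'-}\le2Z_{v'}D_{v'}+C\eps^2\kappa^4a_{v'}^2Z_{v'}$. Since $2Z_{v'}\le Z_{v'-}+2a_{v'}^2Z_{v'}$ and $Z_{v'}\le Z_{v'-}$, it follows that
\[
D_{v'-}\le D_{v'}+C\eps^2\kappa^4e^{-\theta\delta\kappa}.
\]
At most $C\kappa$ prefixes have a given value of $\kappa$. Hence $D_v/\kappa_v\le C\eps^2\sum_\kappa\kappa^4e^{-\theta\delta\kappa}\le C\eps^2$.

For the second claim, put $H=F_v+d_v$. Since $|d_v|\le C\kappa_v^{-2}$, we have $d\nu^H/d\nu_v=1+O(\kappa_v^{-2})$. Also $\E_{\nu_v}F_v=0$, and $\E_{\nu_v}F_v^2\le2\mu\kappa_v$ by Lemma~\ref{tilt}. Therefore
\[
\KL(\nu^H\|P)=-\tfrac12\E_{\nu^H}H-\ln\E e^{-H/2}\ge w_v-1.
\]
By \eqref{lsi}, $\E_{\nu_v}\|\nabla H\|_2^2\ge c\kappa_v$. Finally, $\E_g[gF_v(x+\sqrt\eps g)]=\sqrt\eps\,\nabla H(x)$, so Bessel's inequality gives $V_v\ge\eps\|\nabla H\|_2^2$.
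\end{proof}

To pass from one corrected bit to a corrected block, we show that two decisions are rarely unreliable together.

\begin{lemma}\label{pair}
If $i\ne i'$ are $\delta$-regular and $w\le w_i,w_{i'}\le3w$, then
\[
\E e^{-(F_i+F_{i'})/4}\le e^{-(1+c)w}.
\]
\end{lemma}
\begin{proof}
Let $v,v'$ be the prefixes of length $j$. Put $\gamma=\theta\delta/2$, $\kappa(j)=\min\{\kappa_v,\kappa_{v'}\}$ and
\[
\rho_j=\frac{\E e^{-(F_v+F_{v'})/4}}{\sqrt{Z_vZ_{v'}}}\le1.
\]
Expanding with $e^{-f(a,b)/4}\le e^{-a/4}+e^{-b/4}$ and applying Lemma~\ref{tilt}, we obtain
\begin{equation}\label{rho}
\rho_{j+1}\le
\begin{cases}
\rho_j^2,&\text{if both next steps are plus},\\
2e^{-\gamma\kappa(j)}\rho_j,&\text{if they differ},\\
(\rho_j+e^{-2\gamma\kappa(j)})/(1-e^{-2\gamma\kappa(j)}),&\text{if both are minus}.
\end{cases}
\end{equation}
Let $y_j=\min\{\gamma,-(\ln\rho_j)/\kappa(j)\}$. Fix a large power of two $K$, and let $j_1$ be the first depth with $\kappa(j_1)=K$. We claim that there is $j_0\ge j_1$ after which the two words have identical steps and for which $y_{j_0}\ge cK^{-3}$, with $c$ independent of $K$.

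If some step after $j_1$ differs, take $j_0$ immediately after the last such step. Then \eqref{rho} gives $y_{j_0}\ge\gamma/4$.

Otherwise take $j_0=j_1$. Then $v\ne v'$, and $\kappa_v/\kappa_{v'}=\kappa_i/\kappa_{i'}$ lies between two constants, so $\kappa_v,\kappa_{v'}\le CK$. Label the words so that $v'$ precedes $v$. Put $\psi=\tanh(F_v/2)$ and $\zeta=\E_{\nu_v}\psi^2$. Since $F_{v'}$ is even for $v$, \eqref{sym} and Cauchy--Schwarz give
\[
\rho_{j_0}^2\le\tfrac12(1+\E_{\nu_v}z_v)\le1-\zeta/4.
\]
To bound $\zeta$ from below, integrate by parts under $\nu_v$:
\[
\tfrac12\E_{\nu_v}\big[(1-\psi^2)\|\nabla F_v\|_2^2\big]
=\E_{\nu_v}\left[\psi\left(\frac{\|\nabla F_v\|_2^2}2+\frac{\nabla F_v\cdot(x-\mu\mathbf1)}{2\mu}-\Delta F_v\right)\right].
\]
By Lemma~\ref{smooth}, the left side is at least $\kappa_v(4\delta/\mu-\zeta)/2$. The entropy inequality $\E_\nu h\le\KL(\nu\|P)+\ln\E_Pe^h$ gives
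\[
\E_{\nu_v}\|x-\mu\mathbf1\|_\infty^2\le8\mu\big(w_v+\ln(2^{|v|}\sqrt2)\big)\le C\kappa_v.
\]
By Lemmas~\ref{tilt} and \ref{smooth}, the right side is therefore at most $C\kappa_v^2\sqrt\zeta$. Thus $\zeta\ge cK^{-2}$, which proves the claim.

After $j_0$, a plus step does not decrease $y_j$. At a minus step, \eqref{rho} gives $\rho_{j+1}\le e^{-y_j\kappa(j)}/(1-e^{-\gamma\kappa(j)})$, so $y_j$ decreases by at most $2e^{-\gamma\kappa(j)}$. The total decrease is at most $C\sum_{\kappa\ge K}\kappa e^{-\gamma\kappa}$, which is less than $y_{j_0}/2$ for a large fixed $K$. Since $\kappa(n)\ge4w/\mu$, we conclude that $\rho_n\le e^{-cw}$.
\end{proof}

These two lemmas give the counterpart of Proposition~\ref{lower}.

\begin{proposition}\label{upper}
Assume $\delta>0$ and \eqref{code}. Let $J\ge1$ be an integer and let $nJ/w\le\eps\le n^{-9}$. For $T$ independent perturbations of power $\eps$,
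\[
P_T\le CN^2e^{-w}\left(e^{-c\Gamma(\eps,J)}+e^{-T4^{-J}/2}\right).
\]
\end{proposition}
\begin{proof}
Write $\tilde x=x+\sqrt\eps g$ and $\Gamma=\Gamma(\eps,J)$, and note that $\Gamma\le\eps w$. For $i\in\A$, define
\[
A_i(x)=\PP_g(F_i(\tilde x)>0),\qquad
B_i(x)=\PP_g(F_{i'}(\tilde x)\le0\text{ for some }i'\in\A\setminus\{i\}).
\]
Given $x$, each attempt succeeds with probability at least $A_i-B_i$. Since $\PP(F_i\le0)\le e^{-w_i}$, it suffices to show, for each $i\in\A$ with $w_i\le3w$, that
\begin{equation}\label{goal}
\PP\big(F_i\le0,\ A_i-B_i<4^{-J}/2\big)\le CNe^{-w-c\Gamma}.
\end{equation}

\emph{Step 1: The other decisions.}
For $|t|\le1$, the right side of \eqref{conc} for an index $i'\in\A$ is at most $e^{\eps n\kappa_{i'}}=e^{o(w_{i'})}$. If $w_{i'}>3w$, Markov's inequality gives $\PP(F_{i'}(\tilde x)\le0)\le e^{-2w}$. If $w_{i'}\le3w$, Lemma~\ref{pair} gives $\PP(F_i(x)\le0,F_{i'}(\tilde x)\le0)\le e^{-(1+c)w}$. Summing over $i'$ and applying Markov's inequality again, with a smaller $c$, we find
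\begin{equation}\label{oth}
\PP(F_i\le0,\ B_i>e^{-cw})\le Ne^{-(1+c)w}.
\end{equation}

\emph{Step 2: Reduction to one selection.}
Choose a prefix $v$ of $i$ with $n^2\le\kappa:=\kappa_v<2n^2$. Lemmas~\ref{sel}(b) and \ref{mom} apply. A selection has $M$ blocks, where $cw\le M\kappa\le Cw$. Put $\xi_b=F_v(x_b)$ and $\tilde\xi_b=F_v(\tilde x_b)$. Under $\nu_S$, let the blocks be independent, with law $\nu_v$ in $S$ and $P$ elsewhere.

Lemma~\ref{sel}(a) implies $\I_{F_i\le0}\le\sum_S\min\{1,e^{-\xi(S)/2}\}$. Hence, for every event $E$,
\begin{equation}\label{plant}
\PP(F_i\le0,\ E)\le2Z_i\max_S\E_{\nu_S}\big[\min\{1,e^{\xi(S)/2}\}\,\I_E\big].
\end{equation}
Fix $S$, and put $m=c_1\sqrt{\eps wJ}$ for a small constant $c_1$. Consider the following conditions on $x$:
\begin{enumerate}
\item[(i)] $\xi(S)\ge-m$;
\item[(ii)] $\sum_{b\in S}d_v(x_b)\ge-m$;
\item[(iii)] at least $c_2M$ blocks of $S$ have $V_v(x_b)\ge c_2\eps\kappa$;
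\item[(iv)] $\PP_g(F_i(\tilde x)<\tilde\xi(S)-m)\le e^{-\theta m/2}$.
\end{enumerate}
We check that the failure of each contributes at most $Ce^{-c\Gamma}$ to the expectation in \eqref{plant}.

If (i) fails, the integrand is at most $e^{-m/2}$. In (ii), the summands are independent, centered and bounded by $1$, and their total variance is at most $C\eps^2w$ by Lemma~\ref{mom}. Bernstein's inequality bounds the failure probability by
\[
\exp\big\{-c\min\{m^2/(\eps^2w),\,m\}\big\}\le e^{-c\Gamma}.
\]
For (iii), we have $V_v\le\eps\kappa$ by \eqref{conc}, and $\E_{\nu_v}V_v\ge c\eps\kappa$. For a small $c_2$ independent of $c_1$, Hoeffding's inequality bounds the failure probability by $e^{-cM}\le e^{-c\Gamma}$. For (iv), Lemmas~\ref{tilt} and \ref{smooth} allow us to apply Lemma~\ref{sel}(c) to $\tilde\xi$ with $p=e^{\theta\delta\kappa+1}$ and $q=e^{-2\theta\delta\kappa+1}$. Two applications of Markov's inequality bound the failure probability by $2e^{-\theta m/2}$.

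\emph{Step 3: Correcting the decision.}
Fix $x$ satisfying (i)--(iv). The variables $\tilde\xi_b-\xi_b-d_v(x_b)$, $b\in S$, are independent and centered. By \eqref{conc}, their third absolute moments are at most $C(\eps\kappa)^{3/2}$.

Split $S$ into $J$ groups, distributing both the blocks in (iii) and the remaining blocks as evenly as possible. We have $M/J\ge cn^8$. Each group sum has variance at least $c\eps w/J$, and its Berry--Esseen error is $O(\sqrt{J/M})$. Since $\mathrm Q(\frac12)>\frac14$, it exceeds half its standard deviation with probability at least $\frac14$.

With probability at least $4^{-J}$, all groups do so. Their total then exceeds $c\sqrt{\eps wJ}$, which is larger than $3m$ when $c_1$ is small. By (i), (ii) and (iv),
\[
A_i(x)\ge4^{-J}-e^{-\theta m/2}.
\]
Since $m\ge c_1\sqrt n\,J$ and $w\ge n^{10}J$, we have $e^{-\theta m/2}+e^{-cw}\le4^{-J}/2$. Together with \eqref{oth} and \eqref{plant}, this proves \eqref{goal}.
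\end{proof}

\subsection{The optimal gain and the optimal power}
The two propositions yield our main result.

\begin{theorem}\label{thm1}
Fix $\sigma,R,\beta>0$ and $\delta\in[0,\delta_0]$, with $\delta_0$ as in Proposition~\ref{lower}. Let $\A_\delta(w)$ satisfy \eqref{code}, and put $G=\ln(P_{\SC}/P_T)$ and $\tau=\ln\max\{T,N\}$. For sufficiently large $N$, the following statements hold.
\begin{enumerate}
\item[(a)] If $\tau\le cw$, then for all powers and any dependence among the perturbations,
\[
G\le Cw^{1/3}\tau^{2/3}.
\]
\item[(b)] If $\delta>0$ and $\sqrt w\le T\le\exp(w/n^{27})$, then independent perturbations of power $\eps^*=(\tau/w)^{1/3}$ achieve
\[
G\ge cw^{1/3}\tau^{2/3}.
\]
Every common power $\eps$ that performs at least as well as $\eps^*$ satisfies $c\eps^*\le\eps\le C\eps^*$.
\item[(c)] If $\delta>0$, then $T=\lceil w^{1/3}\rceil$ independent perturbations of power $w^{-1/3}$ achieve $G\ge cw^{1/3}$.
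\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{lower} gives
\begin{equation}\label{Gup}
G\le C\Big(\max_{t\ge1}\Gamma(\eps_t,\tau)+\tau+w^{1/4}\Big),
\end{equation}
and (a) follows from \eqref{Gam}.

For (b), take $J=\lceil(\ln T)/8\rceil$. Since $T\ge N^{\beta/2}$, we have $c\tau\le J\le\tau$. Thus $nJ/w\le\eps^*\le n^{-9}$ and $\Gamma(\eps^*,J)\ge cw^{1/3}\tau^{2/3}$. Also $T4^{-J}\ge T^{0.8}/4\ge w^{1/3}\tau^{2/3}$. Proposition~\ref{upper} and \eqref{psc} give the lower bound on $G$.

In this range, $\tau+w^{1/4}=o(w^{1/3}\tau^{2/3})$, and
\[
\Gamma(\eps,\tau)=w^{1/3}\tau^{2/3}\min\big\{\sqrt{\eps/\eps^*},\ \eps^*/\eps\big\}.
\]
The claim about $\eps$ therefore follows from \eqref{Gup}. Part (c) follows from Proposition~\ref{upper} with $J=1$ and from \eqref{psc}.
\end{proof}

The converse can also be expressed as a gain in signal-to-noise ratio.

\begin{corollary}\label{cor}
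Under the hypotheses of Theorem~\ref{thm1}(a), ordinary SC decoding of the same code at noise variance $\sigma^2/(1+C(\tau/w)^{2/3})$ has error probability at most $P_T$.
\end{corollary}
\begin{proof}
Let $p_0,p_1$ be the densities of the channel output when bit $i$ is $0$ or $1$, the earlier bits are zero and the later bits are uniform. Both solve the heat equation in $\sigma^2$. Integration by parts and \eqref{grad} give
\[
\frac{dZ_i}{d\sigma^2}=\frac18\int\sqrt{p_0p_1}\,\Big\|\nabla\ln\frac{p_0}{p_1}\Big\|_2^2
=\frac{\mu^2}8Z_i\,\E_{\nu_i}\|\nabla F_i\|_2^2\ge\frac{Z_iw_i}{\sigma^2}.
\]
Thus $\sigma^2w_i$ is nonincreasing in $\sigma^2$. At variance $\sigma^2/(1+\eta)$, the SC error probability is therefore at most $Ne^{-(1+\eta)w}$. Proposition~\ref{lower} completes the proof.
\end{proof}

The last theorem shows that the cube-root limit does not apply on the decision side.

\begin{theorem}\label{thm2}
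Assume $0<\delta\le\delta_0$ and \eqref{code}, and let $N$ be sufficiently large. For $0<\eps\le cw/\ln N$, the $u$-side decoder with $T=N$ satisfies
\[
\ln(P_{\SC}/P_N^u)\ge c\sqrt{\eps w\ln N}-Cw^{1/4}.
\]
In particular, a suitable power gives $P_N^u\le P_{\SC}^{1+\eta}$ for a constant $\eta>0$. For the $y$-side decoder with any powers, $P_T\le P_{\SC}^{1+\eta}$ requires $T\ge e^{cw}$.
\end{theorem}
\begin{proof}
Put $m=c_1\sqrt{\eps w\ln N}$, and let $c_1,c_2$ be small constants. The probability that some $i\in\A$ has $F_i<-m$ is at most $Ne^{-w-m/2}$. The probability that distinct $i,i'\in\A$ have $F_i\le0$ and $F_{i'}\le c_2w_{i'}$ is at most $N^2e^{-(1+c)w}$. This follows from Lemma~\ref{pair} when both exponents are at most $3w$, and from the Bhattacharyya bound for the larger exponent otherwise.

Suppose that neither event occurs and that $F_i\le0$. Since $\kappa_i\ge4w/\mu$, the noise added at $i$ makes its LLR positive with probability at least $\mathrm Q(m/\sqrt{\eps\kappa_i})\ge N^{-1/4}$. Independently, the probability that another LLR becomes negative is at most
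\[
\sum_{i'\in\A}\exp\Big(-\frac{c_2^2w_{i'}^2}{2\eps\kappa_{i'}}\Big)\le N\exp\Big(-\frac{c_2^2\delta w}{2\eps}\Big)\le\frac12.
\]
All $N$ attempts thus fail with probability at most $e^{-N^{3/4}/2}\le e^{-2w}$. Since $m\le Cw$, we obtain $P_N^u\le CN^2e^{-w-cm}$, and \eqref{psc} proves the first claim.

For the second claim, take $\eps$ of order $w/\ln N$ and note that $-\ln P_{\SC}=(1+o(1))w$. The third follows from Theorem~\ref{thm1}(a), since $G\ge\eta w/2$ forces $\tau\ge cw$.
\end{proof}

\section{Discussions}
Inequality \eqref{key} shows where the cube root comes from. The best of $T$ perturbations moves a decision LLR by about $\sqrt{\eps w\tau}$, and the channel can defeat this in two ways. It can make the LLR that negative, at a cost of order $\sqrt{\eps w\tau}$ in the exponent. It can also produce a drift of that size, which all attempts share. The drift has variance of order $\eps^2w$ under the tilted law, so this costs only about $\tau/\eps$. The optimal power balances the two costs.

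The drift is the second-order term omitted from the model of \cite[Proposition~1]{Liu}. Take $\delta>0$, $w=N^\beta$, $T=N$ and $\eps=N^{-\alpha}$ with $0<\alpha<\beta/3$. By Theorems~\ref{thm1} and \ref{thm2}, the $u$-side gain exceeds the $y$-side gain by a power of $N$. For $3/7<\beta<1/2$, such powers occur in the range considered in \cite{Liu}. This does not contradict the single-attempt result there, but the model cannot be extended to many attempts. The saturation in Theorem~\ref{thm1} agrees qualitatively with the observations reported in \cite{Yang}.

Our results are asymptotic, and the constants are not intended for practical lengths. They concern codes designed for the operating channel with $w\ge N^\beta$. They do not cover a fixed block error rate, min-sum or list decoding, or the biased perturbations of \cite{Wang2,Yang}. For Ar{\i}kan's unmodified information sets ($\delta=0$), we prove the upper bound on the gain but not a matching lower bound.

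\section{Conclusions}
For the codes and ranges of $T$ in Theorem~\ref{thm1}, Gaussian perturbation of the received LLRs adds at most $O(w^{1/3}\tau^{2/3})$ to the SC error exponent $w$. After a small extra fraction of the bits is frozen, this order is attained, and the optimal power is of order $(\tau/w)^{1/3}$. For these codes at a fixed rate with $w=N^{1/2+o(1)}$, a gain of $N^{1/6+o(1)}$ is reached with $N^{1/6+o(1)}$ attempts, and polynomially many attempts improve it by at most a factor $O((\ln N)^{2/3})$. The corresponding laws for list decoders and for adaptive perturbations remain open.

\end{document}
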